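# Envy-Free Equilibria of GSP Without Separability: Structure, Universality and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** With separable click-through-rates, the envy-free equilibrium prices of the generalized second price (GSP) auction form a convex lattice whose least element is the VCG price vector. Cavallo and Wilkens showed that without separability, when GSP is run as an iterated second price auction, this set can be empty. We ask what else it can be. We assume complete information, more bidders than slots and no overbidding, and we fix an efficient allocation. Up to a homeomorphism that preserves the order in both directions, the possible sets are exactly the solution sets, in a unit cube, of finitely many inequalities bounding one variable by a maximum of nondecreasing affine functions of single variables. Hence a seller-optimal envy-free equilibrium exists whenever any does, and every finite join-semilattice occurs, even arbitrarily close to separability. When the numbers of slots and of distinct click curves are unbounded, it is NP-complete to decide whether an envy-free equilibrium exists, and also whether some order of sale realizes the VCG result. For a given order, an additive approximation scheme either rules out envy-free equilibria or finds nearly envy-free bids that earn at least as much as any of them.

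## 1 Introduction

The standard theory of the generalized second price (GSP) auction is a theory of its envy-free equilibria (Edelman et al., 2007; Varian, 2007). These equilibria are efficient and earn at least the VCG revenue. Their prices form a polytope closed under coordinatewise minimum and maximum, and simple recursions give the lowest and highest points. All of this assumes *separability*: each click-through-rate is the product of an advertiser's factor and a slot's factor.

Cavallo and Wilkens (2014) dropped that assumption, running GSP as a sequence of second price auctions with one per-click bid from each advertiser. For two slots and three bidders they found a single inequality that decides whether an envy-free equilibrium exists, and they remarked that larger cases are harder to describe concisely. They also gave an example in which the VCG result can be realized only by changing the order of sale.

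In this paper we ask about the whole equilibrium set: *which sets can be the envy-free equilibrium prices of GSP?*

Closure under maximum survives. For any number of slots and any order of sale, the prices that sustain a given efficient allocation without overbidding are the solutions of what we call a monotone system (Theorem 1 and Corollary 1).

Our main result is the converse. Every monotone system arises, up to isomorphism, from an auction that sells slots from best to worst and has click-through-rates as close to separable as we like (Theorem 2). Thus the equilibrium set may have no least element, or consist of exponentially many isolated points, or be any prescribed finite join-semilattice.

It follows that deciding whether an envy-free equilibrium exists is NP-complete (Theorem 3), so the three-bidder criterion has no efficiently testable extension to all instances unless P = NP. The difficulty disappears if a small additive amount of envy is tolerated (Theorem 4). A separate, combinatorial reduction shows that it is NP-complete to decide whether some order of sale realizes the VCG result (Theorem 5). Both hardness results use an unbounded number of slots and of distinct click curves.

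### 1.1 Related work

The closest work is Cavallo and Wilkens (2014), whose model we use and whose idea of one bidder *supporting* another's price underlies Theorem 1. They draw the view of GSP as iterated second price sales from Milgrom (2010). Envy-free prices themselves are those of the assignment game (Shapley and Shubik, 1971; Leonard, 1983). Our question is which of them single bids can produce.

Abrams et al. (2007) study single bids with slot-specific values. Bachrach et al. (2014) show that envy-free equilibria can fail to exist when the seller also chooses a page template. Colini-Baldeschi et al. (2019a) study allocation with several click curves, and Elzayn et al. (2021) study equilibrium welfare and revenue in that model. Colini-Baldeschi et al. (2019b) bound regret by envy for a different extension of GSP, and our Lemma 1 is an observation of the same kind. We know of no earlier description of the possible equilibrium sets, or of hardness results for these problems.

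Our main theorem is in the spirit of Blair (1984), who realized every finite distributive lattice as a set of stable matchings. Monotone systems are a special case of max-closed constraints (Jeavons and Cooper, 1995; Bodirsky and Mamino, 2015). We borrow from that literature the description of finite max-closed sets by clauses, and the method of repeatedly lowering upper bounds (see also Hochbaum and Naor, 1994). The hardness of monotone systems (Lemma 2) is only a tool here, and we prove it in full. Our contribution is their realization in an auction. Theorem 5 is reminiscent of the hardness of choosing a serial dictatorship order (Saban and Sethuraman, 2015).

## 2 Preliminaries

There are $m$ slots and $n>m$ bidders. Bidder $i$ has a per-click value $v_i\ge0$ and public click-through-rates $\alpha_{i,1}\ge\dots\ge\alpha_{i,m}>0$. Write $V_{i,j}=\alpha_{i,j}v_i$ and $V^*=\max_{i,j}V_{i,j}$, and assume $V^*>0$. Information is complete, and all prices are per impression. An instance is *$\epsilon$-separable* if there is a curve $\nu$ with $\nu_j\le\alpha_{i,j}\le(1+\epsilon)\nu_j$ for all $i,j$.

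**Definition 1 (Iterated second price auction).** Each bidder $i$ submits a bid $b_i\ge0$, which gives her the *score* $\alpha_{i,j}b_i$ at slot $j$. Slots are sold in an order $\prec$. At each sale, the remaining bidder with the highest score takes the slot, pays the second-highest score, and leaves.

The order $1\prec\dots\prec m$ is called *best-to-worst*. Unless we say otherwise there is no overbidding, that is, $b\le v$.

Fix an efficient allocation and label the bidders so that bidder $j$ *owns* slot $j$. The other bidders are *losers*, and we write $j\prec k$ for every slot $j$ and loser $k$. A tie for a slot goes to its owner if she is part of the tie. Bids then produce the fixed allocation exactly when, for every slot $j$,
$$\alpha_{j,j}b_j\ \ge\ p_j(b):=\max_{k\succ j}\alpha_{k,j}b_k .$$
We call such bids *conforming*, and *strictly conforming* if all these inequalities are strict.

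**Definition 2 (Envy-free prices).** A vector $p$ is envy-free if, for all slots $i,j$ and losers $k$,
$$V_{j,j}-p_j\ge\max\{0,\ V_{j,i}-p_i\}\qquad\text{and}\qquad p_j\ge V_{k,j}.$$

We use three classical facts (Shapley and Shubik, 1971; Leonard, 1983). Only efficient allocations admit envy-free prices. At envy-free prices, every efficient allocation gives each bidder one of her most preferred options. Finally, the VCG prices are the least envy-free prices. The efficient allocation at these prices is the *VCG result*.

**Definition 3 (Envy-free equilibrium).** An envy-free equilibrium is a conforming bid profile $b$ for which $p(b)$ is envy-free. We write $\mathcal E$ for the set of the resulting price vectors, ordered coordinatewise.

These profiles are Nash equilibria, by the following lemma.

**Lemma 1.** *If $b$ is conforming, no bidder can obtain a slot $j$ for less than $p_j(b)$ by changing her bid. If $b$ is strictly conforming, this holds under every tie-breaking rule.*

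*Proof.* Let $A_j=\{k:k\succeq j\}$. We claim that, as long as the deviator has not won, her rivals at the sale of $j$ are all but one of the members of $A_j$. This is true at the first sale. Suppose it holds at $j$ and she does not win $j$. If bidder $j$ is among her rivals, bidder $j$ wins. Otherwise her rivals are $A_j\setminus\{j\}$, and one of them wins. In both cases the claim holds at the next sale. The best rival score at $j$ is therefore at least the second-highest score in $A_j$, which is $p_j(b)$. ∎

## 3 The set of envy-free equilibria

### 3.1 A characterization

We begin with an example in which $\mathcal E$ is disconnected.

| bidder | value | $\alpha_{i,1}$ | $\alpha_{i,2}$ | $\alpha_{i,3}$ | $\alpha_{i,4}$ |
|---|---|---|---|---|---|
| 1 | 100 | .45 | .30 | .20 | .10 |
| 2 | 100 | .40 | .31 | .20 | .11 |
| 3 | 100 | .48 | .36 | .28 | .10 |
| 4 | 100 | .42 | .30 | .22 | .15 |
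| 5 | 100 | .40 | .30 | .20 | .10 |

*Table 1: Sold best-to-worst, this instance has exactly two envy-free equilibrium price vectors.*

At prices $(41,30.5,20.5,11)$, each bidder $j\le4$ strictly prefers slot $j$ and bidder 5 strictly prefers nothing. So this is the unique efficient allocation.

In an envy-free equilibrium, bidder 5 forces $p\ge(40,30,20,10)$ and sets $p_4=10$. Bidder 2 would envy slot 4 unless $p_2=30$. That price limits bidder 3 to $b_3\le250/3$, so her score at slot 1 is at most 40. Hence $p_1=\max\{40,\,.42b_4\}$ and $p_3=\max\{20,\,.22b_4\}$. Bidder 3 envies slot 1 unless $p_1-p_3\ge20$, which requires either $.22b_4\le20$ or $b_4=100$. The bids $(100,100,250/3,b_4,100)$ with $b_4=80$ and $b_4=100$ realize the two cases, so
$$\mathcal E=\{(40,30,20,10),\ (42,30,22,10)\}.$$

The price of slot 2 is what stops bidder 3 from raising the price of slot 1. In general, the highest bid that $k$ can place without disturbing the prices $p$ is
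$$B_k(p)=\min\Big\{v_k,\ \min_{i\prec k}\ p_i/\alpha_{k,i}\Big\}.$$

**Theorem 1 (Supportable prices).** *For any order of sale, an envy-free vector $p$ belongs to $\mathcal E$ if and only if, for every slot $j$,*
$$\text{(a)}\quad p_j\le\max_{k\succ j}\alpha_{k,j}B_k(p),\qquad\qquad\text{(b)}\quad p_j\le\alpha_{j,j}B_j(p).$$
*In that case the bids $B(p)$ produce it. In the best-to-worst order, (b) follows from envy-freeness, and it is strict if bidder $j$ has positive utility and strictly decreasing click-through-rates.*

*Proof.* If conforming bids $b$ produce $p$, then $b\le B(p)$, which gives (a) and (b). Conversely, under the bids $B(p)$ no bidder $k\succ j$ scores more than $p_j$ at slot $j$. By (a) one of them scores exactly $p_j$, and by (b) the bids are conforming.

For the last claim, let $\beta=p_j/\alpha_{j,j}$, so that $\beta\le v_j$. For $i<j$,
$$\alpha_{j,i}(v_j-\beta)\ \ge\ \alpha_{j,j}(v_j-\beta)=V_{j,j}-p_j\ \ge\ V_{j,i}-p_i .$$
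Thus $\alpha_{j,i}\beta\le p_i$, and so $\beta\le B_j(p)$. Under the extra hypotheses, $\beta<v_j$ and the first displayed inequality is strict. ∎

**Definition 4 (Monotone system).** A monotone system is a finite list of constraints on $x\in[0,1]^N$, each of the form
$$x_i\le\max\{\ell_1(x_{k_1}),\dots,\ell_r(x_{k_r})\},$$
where the $\ell_t$ are nondecreasing affine functions. Constant functions are allowed, and so is $k_t=i$.

The solution set is compact. It is also closed under the coordinatewise maximum $\vee$: each left side at $x\vee x'$ equals its value at $x$ or at $x'$, and the right side is no smaller than it was there.

**Corollary 1.** *For any order of sale, $\mathcal E/V^*$ is the solution set of a monotone system. So if $\mathcal E$ is nonempty, it is a join-semilattice, and one envy-free equilibrium maximizes all prices at once.*

*Proof.* Envy-freeness consists of the constraints $p_j\le V_{j,j}$, $\;p_j\le p_i+V_{j,j}-V_{j,i}$ and $p_j\le2p_j-V_{k,j}$, and it implies $p\in[0,V^*]^m$. Condition (b) is a conjunction of constraints of the required form. So is (a), once its maximum of minima is rewritten as a minimum of maxima. A nonempty compact set closed under $\vee$ has a greatest element, namely the point with the largest coordinate sum. ∎

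Theorem 1 also extends the three-bidder criterion of Cavallo and Wilkens to any number of bidders.

**Corollary 2.** *Let two slots be sold best-to-worst, and let $r_j=\max_{k>2}V_{k,j}$. Then $\mathcal E\neq\emptyset$ if and only if $r_1-r_2\le V_{1,1}-V_{1,2}$, and in that case $\mathcal E$ contains the VCG prices.*

*Proof.* Every $p\in\mathcal E$ has $p_2=r_2$ and $p_1\ge r_1$, so bidder 1's envy constraint gives necessity. Conversely, put $p_2=r_2$ and $p_1=\max\{r_1,\ r_2+V_{2,1}-V_{2,2}\}$. Every envy-free vector is at least $p$. Efficiency gives $r_2\le V_{2,2}$, $\;p_1\le V_{1,1}$ and $V_{2,1}-V_{2,2}\le V_{1,1}-V_{1,2}$. With the hypothesis, these make $p$ envy-free, so $p$ is the VCG vector. Losers have $B_k(p)=v_k$, and either $p_1=r_1$ or $p_1\le V_{2,1}$. Hence (a) holds. ∎

### 3.2 Every monotone system occurs

The systems that come from auctions look special. Click-through-rates decrease down the page, prices are set only by later bidders, and the same numbers govern both envy and scores. Nevertheless, Corollary 1 is all that can be said about the order and topology of $\mathcal E$. Call two sets of vectors *isomorphic* if there is a homeomorphism between them that preserves the coordinatewise order in both directions.

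**Theorem 2 (Universality).** *For every monotone system and every $\epsilon>0$, there is an $\epsilon$-separable instance, sold best-to-worst, whose set $\mathcal E$ is isomorphic to the system's solution set. The instance has $n=m+1$ bidders with equal values, strictly decreasing click-through-rates and a unique efficient allocation. Its set $\mathcal E$ is unchanged if overbidding is allowed or ties are broken differently. For rational data, the instance and the isomorphism are computable in polynomial time.*

*Proof sketch.* We first rewrite every constraint as $x_i\le\lambda\max_{k\in S}x_k+c$. A single loser puts a floor under all prices, and each variable is encoded by the bid of a bidder near the bottom of the page. Each constraint gets two slots whose floors are in the ratio $\lambda$. The second price rule makes one price record $x_i$ and the other record $\max_{k\in S}x_k$. The owner of the first slot envies the second exactly when the constraint fails. She could cure her envy by raising the second price herself, so we cap her bid with a slot of fixed price, like slot 2 in Table 1. The full proof is in the Appendix. ∎

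**Corollary 3.** *A nonempty finite poset occurs as $\mathcal E$ if and only if it is a join-semilattice. With $O(N)$ slots, $\mathcal E$ can consist of exactly $2^N$ points.*

*Proof.* Necessity is Corollary 1. The constraint $x_r\le\max\{0,2x_r-1\}$ says that $x_r\in\{0,1\}$. Taking $N$ of these proves the second claim, since the construction uses a constant number of slots per variable and per affine term.

Let $Q$ be a finite join-semilattice. Map $q\in Q$ to the vector in $\{0,1\}^Q$ whose $r$-th entry is 1 exactly when $q\not\le r$. This map is injective and preserves joins. Let $F$ be its image. Force all variables to be Boolean, and exclude each $a\in\{0,1\}^Q\setminus F$ as follows.

- If no member of $F$ lies below $a$, add $x_i\le\max\{2x_r-1:a_r=0\}$ for an arbitrary $i$.
- Otherwise let $a'\in F$ be the join of the members below $a$. Choose $i$ with $a'_i=0$ and $a_i=1$, and add $x_i\le\max(\{0\}\cup\{x_r:a_r=0\})$.

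The added constraint fails at $a$ and holds on $F$. Now apply Theorem 2. ∎

For instance, take two incomparable elements and their join. The resulting auction has exactly three envy-free equilibrium price vectors, and none is best for all bidders.

## 4 Computation

Throughout this section the input is rational and written in binary.

### 4.1 Exact equilibria

**Theorem 3 (Existence is hard to decide).** *For the best-to-worst order, deciding whether an envy-free equilibrium exists is NP-complete. Given one, it is NP-hard to decide whether another earns more revenue. For each fixed $\epsilon>0$, both statements hold for $\epsilon$-separable instances with a unique efficient allocation, with or without overbidding.*

*Proof.* For membership in NP, guess the allocation and a price-setter for each slot. The remaining conditions are linear in the bids.

Lemma 2 in the Appendix turns a 3-CNF formula into a monotone system. The system has no solution if the formula is unsatisfiable, and otherwise has one with all coordinates in $[3/8,3/4]$. Theorem 2 then gives the first statement.

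For the second, insert the constant 0 into every maximum, and add $x\le2x'$ for every ordered pair of variables. The zero vector is now a solution. Any other solution is positive in every coordinate, and so solves the original system. Hence there is a solution above zero exactly when the formula is satisfiable. Apply Theorem 2, and supply the equilibrium that corresponds to zero. ∎

For fixed $m$, the guesses above give only polynomially many linear programs. So the number of slots must grow for the problem to be hard.

### 4.2 Approximate equilibria

Theorem 3 relies on exponentially small price differences. If we ignore small amounts of envy, the semilattice structure yields an efficient algorithm.

**Theorem 4 (Approximation scheme).** *Fix any order of sale and an efficient allocation, and forbid overbidding. In time polynomial in the input size and $1/\epsilon$, one can either correctly report that $\mathcal E=\emptyset$, or find conforming bids $b\le v$ such that:*

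1. *$p(b)\ge p$ for every $p\in\mathcal E$;*
2. *at the prices $p(b)$, no bidder prefers another slot, or no slot, by more than $\epsilon V^*$.*

*In the second case, no bidder can gain more than $\epsilon V^*$ by deviating.*

*Proof.* To *repair* a profile, go through the slots $j$ in the order of sale and replace each $b_k$, $k\succ j$, by $\min\{b_k,\ \alpha_{j,j}b_j/\alpha_{k,j}\}$. The result is conforming, and it still dominates every conforming profile that the original dominated. The most that owner $j$ can pay without envy is
$$c_j(p)=V_{j,j}-\max\Big\{0,\ \max_{i\ne j}(V_{j,i}-p_i)\Big\},$$
which is nondecreasing in $p$.

Start from the repair of $v$. While some slot has $p_j(b)>c+\epsilon V^*$, where $c=c_j(p(b))$, do the following. If $c<0$, report that $\mathcal E=\emptyset$. Otherwise replace each $b_k$, $k\succ j$, by $\min\{b_k,\ c/\alpha_{k,j}\}$, and repair. When the loop ends, report that $\mathcal E=\emptyset$ if $p_j(b)<V_{k,j}$ for some slot $j$ and loser $k$. Otherwise return $b$.

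The invariant is that $b\ge b^*$ for every envy-free equilibrium $b^*$. It is preserved because, for $k\succ j$,
$$0\le\alpha_{k,j}b_k^*\le p_j(b^*)\le c_j(p(b^*))\le c_j(p(b)).$$
So both reports of emptiness are correct, and property 1 holds. Property 2 is the stopping condition, and Lemma 1 gives the last assertion.

Each round lowers one price by more than $\epsilon V^*$ and raises none, so at most $m/\epsilon$ rounds are completed. Within a round, each new bid is obtained from at most one old bid by $O(m)$ arithmetic operations with input numbers. Bit lengths therefore stay polynomial. ∎

### 4.3 Choosing the order of sale

For a given order and allocation, Theorem 1 tests in polynomial time whether the VCG result can be realized. Finding a suitable order is hard, and here no fine numerical precision is involved.

**Theorem 5 (A good order is hard to find).** *It is strongly NP-complete to decide whether some order of sale and some bids realize the VCG result. For each fixed $\epsilon>0$, this holds for $\epsilon$-separable instances with a unique efficient allocation, with or without overbidding.*

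*Proof.* For membership, guess the order, the efficient allocation and the price-setters, and solve a linear program.

For hardness, take a 3-CNF formula with variables $z_1,\dots,z_N$. Create two slots $O$ and $Z$, a slot for each clause, a slot $A_i$ for each variable, and two slots $\ell$ and $K_\ell$ for each literal $\ell$. Each slot has an owner, and there is one loser. Some owners have lists of other slots:

| owner of | first list | second list |
|---|---|---|
| $K_\ell$, for $\ell\in\{z_i,\bar z_i\}$ | $A_i$ | $\ell$ |
| $\ell$ | the clauses containing $\ell$ | empty |
| $Z$ | all clauses | all literals |

Give the slots equally spaced levels $\mu_j\in[1,2]$, with $\mu_O=2$. For a small $\delta>0$, define the values $V_{i,j}$ as follows.

- The loser has value $\mu_j$ at $O$, at $Z$ and at every $K_\ell$, and $\mu_j-\delta$ elsewhere.
- The owner of $O$ has value $\mu_j+\delta$ everywhere.
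- Every other owner has value $\mu_j(1+5\delta)$ at her own slot, $\mu_j(1+2\delta)$ on her first list, $\mu_j(1+\delta)$ on her second list, $\mu_O$ at $O$, and $\mu_j-\delta$ elsewhere.

Set $v_i=4$ and $\alpha_{i,j}=V_{i,j}/4$. An inverse-polynomial $\delta$ makes the instance $\epsilon$-separable, with rates that fall strictly as the level falls. Write $\theta_i=b_i/v_i$, so that scores are $\theta_iV_{i,j}$.

At prices $\mu$, the owner of $O$ gets utility $\delta$ from every slot, every other owner strictly prefers her own slot, and the loser has no profitable slot. So $\mu$ is envy-free and the efficient allocation is unique. Any envy-free $p$ satisfies $p_j-\mu_j\ge p_O-\mu_O\ge0$. Thus $\mu$ is the VCG price vector.

Suppose some order and bids realize the VCG result. The owner of $O$ has $\theta\ge2/(2+\delta)$, so her score exceeds $\mu_j$ at every slot $j\neq O$. Hence $O$ is sold first, and its price forces $\theta\le1$ for everyone else.

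It follows that each clause, each literal and each $A_i$ has its price set by an owner who lists it. Pricing a slot on one's first list requires $\theta=1/(1+2\delta)$, and pricing one on the second list requires $\theta=1/(1+\delta)$. So nobody does both. Moreover, an owner who prices a second-list slot must leave before any slot on her first list is sold.

For each $i$, one of the owners of $K_{z_i}$ and $K_{\bar z_i}$ prices $A_i$. So at most one literal $\ell\in\{z_i,\bar z_i\}$ is priced by the owner of $K_\ell$. Call such literals *true*. All other literals, of which there is at least one, are priced by the owner of $Z$ and are therefore sold before $Z$. Consequently she prices no clause, and every clause is sold after $Z$. Each clause is then priced by the owner of one of its literals. That literal is sold after the clause, hence after $Z$, and so is true. The formula is satisfiable.

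Conversely, given a satisfying assignment, sell in the order
$$O,\quad\text{false literals},\quad Z,\quad\text{clauses},\quad\text{true literals},\quad\{K_\ell:\ell\text{ true}\},\quad\{A_i\},\quad\{K_\ell:\ell\text{ false}\}.$$
Let $\theta=1$ for the loser and the owner of $O$. Let $\theta=1/(1+\delta)$ for the owners of $Z$ and of $K_\ell$ with $\ell$ true, and $\theta=1/(1+2\delta)$ for everyone else. At each sale, the owner is the only remaining bidder who scores above $\mu_j$. A score of exactly $\mu_j$ is supplied:

- at $O$, $Z$ and every $K_\ell$, by the loser;
- at a false literal, by the owner of $Z$;
- at a clause, by the owner of one of its true literals;
- at a true literal $\ell$, by the owner of $K_\ell$;
- at $A_i$, by the owner of $K_\ell$ for the false $\ell\in\{z_i,\bar z_i\}$.

So the VCG result is realized. By Lemma 1, these bids are also an equilibrium. ∎

## 5 Conclusion

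Without separability, the envy-free equilibrium prices of GSP remain closed under maximum. This gives a seller-optimal equilibrium whenever there is any, and an efficient approximation scheme. Convexity, connectedness and the bidder-optimal equilibrium can all fail arbitrarily close to the separable model, because second prices and envy together can express any monotone system. Our constructions leave some questions open:

- Do universality and hardness persist with a bounded number of ad formats, or with geometric click curves?
- Which equilibrium sets occur for a fixed number of slots?
- How well can the seller approximate the best envy-free revenue over all orders of sale, if a little envy is allowed?

## Appendix

### Proofs for Section 3.2

*Proof of Theorem 2.*

**Normal form.** Take a constraint $x_i\le\max_t\ell_t(x_{k_t})$. Choose $\kappa\in(0,1/2]$ so that each $\kappa\ell_t$ has slope at most $1/2$ and absolute value at most $1/2$ on $[0,1]$. For each $t$, introduce a variable $w_t$ that is to equal $\frac12+\kappa\ell_t(x_{k_t})$, and write this expression as $sx_{k_t}+a$.

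- If $s>0$, enforce the equality by $w_t\le sx_{k_t}+a$ and $x_{k_t}\le(w_t-a)/s$.
- If $s=0$, enforce it by $w_t\le w_t/2+a/2$ and $w_t\le2w_t-a$.

Replace the original constraint by $x_i\le(\max_tw_t-\frac12)/\kappa$. Finally, add the vacuous constraint $x\le x/2+1/2$ for every variable $x$.

The new solution set is isomorphic to the old one. Every variable is now the left side of some constraint, and every constraint has the form
$$x_i\le\lambda\max_{k\in S}x_k+c,\qquad S\ne\emptyset,\quad\lambda\in(0,\tfrac12]\cup[2,\infty).\tag{1}$$

**The instance.** Each slot $j$ has a *level* $\mu_j$, and slots are ranked and sold by decreasing level. The levels are all distinct, which can be arranged by choosing them greedily from a grid.

- Each constraint (1) has a *left slot* $L$ and a *right slot* $R$, with $\mu_R=\lambda\mu_L$. The smaller of these two levels lies in $(1,1.1)$, so the larger exceeds 2. Put $S_L=\{i\}$ and $S_R=S$.
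- A *barrier* slot has level $3/2$.
- Each variable $x_k$ has a slot with level in $(1/2,1)$. Its owner is *variable bidder* $k$.
- An *anchor* slot has level $1/2$.
- A *top* slot has a level $M$ above all the others.

Choose $U>0$ so that $3U\le\epsilon$ and $2U$ is less than every gap between levels. Then choose $\delta>0$ so that $\delta M(1+|c|)\le U/10$ for every constraint (1).

There is an owner for each slot, and one loser. Put $V_{i,j}=\mu_j+e_{i,j}$, where the *bonus* $e_{i,j}$ is zero except in the following cases.

1. Every owner has bonus $U$ at her own slot.
2. The owners of the top and the barrier have bonus $U$ at the anchor.
3. Variable bidder $k$ has bonus $\delta\mu_j$ at each left or right slot $j$ with $k\in S_j$.
4. The owner of a left slot $L$ has bonus $U-\delta\mu_Lc$ at the corresponding $R$. If $\lambda\ge2$, she also has bonus $0.9U$ at the barrier.

Give every bidder the value $v_i=M+2U$, and set $\alpha_{i,j}=V_{i,j}/v_i$. All bonuses lie in $[0,1.1U]$, so the rates are strictly decreasing and $\epsilon$-separable. For rational data, all these choices have polynomial size. Write $\theta_i=b_i/v_i$ and $y_j=p_j-\mu_j$. Bidder $i$ then has score $\theta_iV_{i,j}$ and utility $e_{i,j}-y_j$ at slot $j$.

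**The efficient allocation.** Take $y_j=0.3U$ at the anchor and the right slots, and $y_j=0.1U$ elsewhere. Every owner has positive utility at her own slot, and any slot with zero bonus gives negative utility. The bidders in cases 2–4 get $0.9U$ from their own slots and at most $0.8U$ from any other. So every owner strictly prefers her own slot, and the loser strictly prefers nothing. The intended allocation is therefore the unique efficient one.

For $x\in[0,1]^N$, define
$$P(x)_j=\begin{cases}\mu_j\big(1+\delta\max_{k\in S_j}x_k\big)&\text{if $j$ is a left or right slot,}\\ \mu_j&\text{otherwise.}\end{cases}$$
This map is continuous and monotone, and each $x_k$ can be read off from a left slot. So $P$ is an isomorphism onto its image. At the prices $P(x)$, the owner of $L$ does not envy $R$ exactly when
$$U-\delta\mu_Lx_i\ \ge\ U-\delta\mu_Lc-\delta\lambda\mu_L\max_{k\in S}x_k,\tag{2}$$
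and this is constraint (1). We show that $\mathcal E$ is the image of the solution set under $P$.

**Every equilibrium comes from a solution.** Take conforming bids with envy-free prices, allowing overbidding. The loser's envy constraints give $y\ge0$.

Let $\theta_0$ be the loser's bid fraction. She alone sets the price of the anchor, so $y_{\rm anchor}=(\theta_0-1)/2$ and $\theta_0\ge1$. Her score at the top slot, together with the top owner's envy constraint, gives
$$(\theta_0-1)M\le y_{\rm top}\le y_{\rm anchor}=(\theta_0-1)/2.$$
Hence $\theta_0=1$ and $y_{\rm top}=y_{\rm anchor}=0$. The barrier's owner does not envy the anchor, so $y_{\rm barrier}=0$ as well.

Since the top slot has price $M$, every bidder other than its owner has $\theta\le1$. Such a bidder can score above $\mu_j$ only where she has a positive bonus. In particular, each variable slot has price $\mu_j$.

At a left or right slot $j$, the non-owners with a positive bonus are the variable bidders in $S_j$ and, if $j=R$, the owner of the corresponding $L$. If $\lambda\le1/2$, that owner has left before $R$ is sold. If $\lambda\ge2$, she is still present when the barrier is sold, so $\theta(1.5+0.9U)\le1.5$. Since $\mu_R>2$, her score at $R$ is then at most
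$$\frac{\mu_R+1.1U}{1+0.6U}\le\mu_R.$$
The variable bidders are present at all these sales, and $p_j\ge\mu_j$. Therefore
$$p_j=\mu_j\max\Big\{1,\ \max_{k\in S_j}\theta_k(1+\delta)\Big\}.$$
Define $x_k\in[0,1]$ by $1+\delta x_k=\max\{1,\theta_k(1+\delta)\}$. Then $p=P(x)$, and by (2), $x$ is a solution.

**Every solution gives an equilibrium.** Let $x$ be a solution and $p=P(x)$. Then $0\le y\le U/10$, so the loser envies nobody and every owner has utility at least $0.9U$. An owner could thus envy only a slot at which her bonus exceeds $0.9U$. The owners of the top and the barrier are indifferent between their own slots and the anchor, and the owners of left slots satisfy (2). So $p$ is envy-free.

Let the loser bid $\theta_0=1$, and let variable bidder $k$ bid $\theta_k=(1+\delta x_k)/(1+\delta)\le1$. The loser scores $\mu_j$ everywhere. Variable bidder $k$ scores $\mu_j(1+\delta x_k)\le p_j$ where $k\in S_j$, and at most $\mu_j$ at the other slots sold before her own. These bids are therefore at most those in $B(p)$, and at every slot $j$ one of these bidders, not its owner and still present, scores exactly $p_j$. So condition (a) of Theorem 1 holds, and $p\in\mathcal E$.

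All owners have positive utility, so by Theorem 1 the bids $B(p)$ are strictly conforming. They involve no overbidding, and by Lemma 1 they are an equilibrium under every tie-breaking rule. Conversely, under any rule an envy-free outcome must use the unique efficient allocation, so its bids are conforming and the preceding step applies to them. ∎

### Proofs for Section 4.1

**Lemma 2.** *From a 3-CNF formula one can construct, in polynomial time, a monotone system with the following properties. If the formula is unsatisfiable, the system has no solution. Otherwise it has a solution with all coordinates in $[3/8,3/4]$.*

*Proof.* Let the formula have variables $z_1,\dots,z_N$, and put $d_i=2^{-i-3}$. The system has variables $t$ and $f_i,g_i$ for $0\le i\le N$. Its constraints are $f_0\le2t-\frac12$ and $g_0\le\frac12$; for $1\le i\le N$,
$$f_i\le\max\{f_{i-1},g_{i-1}\}-d_i,\qquad g_i\le f_{i-1}+d_i,\qquad g_i\le g_{i-1}+d_i;$$
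and for each clause $C$,
$$t\le\max\big(\{f_i:z_i\in C\}\cup\{g_i:\bar z_i\in C\}\big)-d_{N+1}.$$

In any solution, $f_i+g_i\le f_{i-1}+g_{i-1}\le\dots\le2t$, so $f_i$ and $g_i$ do not both exceed $t$. Setting $z_i$ true exactly when $f_i>t$ then satisfies every clause.

Conversely, encode a satisfying assignment by signs $\sigma_i$, with $+1$ for true, and put $\sigma_0=1$. Define $h_N=\sigma_Nd_{N+1}$ and $h_{i-1}=\sigma_{i-1}(h_i+d_i)$. Since $d_{i-1}=2d_i$, downward induction gives
$$d_{N+1}\le\sigma_ih_i\le d_i-d_{N+1}\quad(0\le i\le N),\qquad h_i=|h_{i-1}|-d_i\quad(1\le i\le N).$$
Set $t=\frac12+h_0$, $\;f_i=t+h_i$ and $g_i=t-h_i$. These numbers lie in $[3/8,3/4]$. They satisfy $f_0=2t-\frac12$ and $g_0=\frac12$, as well as
$$f_i=\max\{f_{i-1},g_{i-1}\}-d_i,\qquad g_i=\min\{f_{i-1},g_{i-1}\}+d_i.$$
The variable belonging to a true literal equals $t+\sigma_ih_i\ge t+d_{N+1}$, so the clause constraints hold too. ∎
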